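# Lower Bounds for Scaling of Matrices by Label-Oblivious Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical algorithms for matrix scaling pass information only between adjacent rows and columns. Fürer proposed Newton's method as a global alternative, in the hope that polylogarithmically many linear systems would decide bipartite matching. We ask how much any iteration can gain from solving linear systems, provided that it does not use the numbering of the rows and columns. In one round, such a label-oblivious algorithm applies arbitrary functions to the components of its vectors, reweights the matrix accordingly, and solves any number of the resulting systems exactly. We show that $\Omega((n/\log n)^{1/3})$ rounds are necessary to decide whether an $n\times n$ 0–1 matrix has positive permanent. For $(\log n/n)^{1/3}\le\epsilon\le 1/128$, scaling a 0–1 matrix of positive permanent to total error $\epsilon n$ needs $\Omega(1/\epsilon)$ rounds in the worst case. On the other hand, if scalar computation is free, $O(\log n/\epsilon)$ rounds suffice without any linear systems. The model excludes random weights and access to individual entries of an inverse.

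## 1 Introduction

The *deviation* of a nonnegative $n\times n$ matrix $B$ is

$$\operatorname{dev}(B)=\sum_{i}\Big|\sum_j b_{ij}-1\Big|+\sum_{j}\Big|\sum_i b_{ij}-1\Big| .$$

To scale a matrix $A$ is to multiply its rows and columns by positive factors so that the deviation becomes small. If deviation 0 can be reached, then $A$ is *strictly scalable*. This holds exactly when some doubly stochastic matrix has the same nonzero positions as $A$ [18]. Arbitrarily small deviation can be reached exactly when the bipartite graph of $A$ has a perfect matching.

Linial, Samorodnitsky and Wigderson [15] suggested scaling as a route to a parallel matching algorithm. Fürer [9] observed that their algorithm (LSW), like Sinkhorn's, is too local for this purpose. On a matrix whose graph is a path, the corrections start at the ends and need linearly many iterations to arrive in the middle. He turned to Newton's method, where a single linear system involves the whole matrix. He described a family of such methods, indexed by a response function $g$, and proved local quadratic convergence for strictly scalable matrices.

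There are many other ways to use linear systems. One can change $g$, the step length, the order of the method, or the function being minimized. Our question concerns all these choices at once.

*Does the ability to solve linear systems actually remove the obstacle of locality?*

We answer this for deterministic algorithms in exact arithmetic that know a row or column only through the numbers they have computed for it. We call them *label-oblivious*, or just *oblivious*. The definition in Section 2 covers Sinkhorn's algorithm, the LSW algorithm, Fürer's iteration for every $g$, and the usual logarithmic barrier methods for matching with a uniform starting point.

In the worst case the answer is no. Let $T\le c\,(n/\log n)^{1/3}$ for a suitable constant $c>0$, where logarithms have base 2. On 0–1 matrices with positive permanent, the best deviation that an oblivious algorithm can guarantee after $T$ rounds lies between

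$$\frac{n}{64(T+1)}\qquad\text{and}\qquad\frac{10\,n\log n}{T}.$$

The lower bound allows any number of linear systems per round. The upper bound uses none, although it does not charge for scalar computation. In the same range of $T$, no oblivious algorithm decides whether there is a perfect matching.

Much has happened since [9]. Second-order methods have led to fast sequential scaling algorithms [2, 7]. For the different class of symmetric M-matrices, Liu, Sidford and Tu [16] need only a number of linear systems polylogarithmic in the dimension, the condition number and $1/\epsilon$. Chatterjee, Ghosh, Gurjar, Raj and Thierauf [6] have placed bipartite matching in NC. Their algebraic method treats different vertices differently from the start, so it is not oblivious.

The closest earlier lower bounds restrict algorithms in other ways.

- He [11] proves an $\Omega(n)$ bound for scaling methods that change every entry by a bounded factor per step. His matrices have exponentially small entries.
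- Diakonikolas and Kornowski [8] give nearly tight bounds for packing and covering programs. They need no obliviousness, but their oracle only multiplies by the matrix.
- Allamigeon, Gaubert and Vandame [1] prove an exponential bound for path following with any self-concordant barrier, on linear programs with very large coefficients.

Our bound permits steps of any size and arbitrary reweighting, and it holds for 0–1 matrices. We know of no earlier bound of this kind for scaling or matching.

## 2 Local, Global and Oblivious Algorithms

As in [9], we pass from $A$ to the symmetric matrix

$$A'=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

Its $2n$ *indices* are the rows and columns of $A$. We write $\mathbf 1$ for the all-ones vector.

An *oblivious algorithm* keeps a record $\rho_u$ for every index $u$. Initially, the record only says whether $u$ is a row or a column. In each round, the *basic matrices* are

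$$\operatorname{diag}\big(\varphi(\rho_u)\big),\qquad \big(a'_{uv}\,\psi(\rho_u,\rho_v)\big)_{u,v},\qquad \mathbf 1\mathbf 1^T .$$

Here $\varphi$ and $\psi$ are arbitrary real functions, applied to the records as they were at the start of the round.

A *query* is an expression $M$ built from basic matrices by sums, products, transposes and Moore–Penrose inverses. It is answered by appending $(M\mathbf 1)_u$ to $\rho_u$ for every $u$. A round consists of any finite number of queries.

All choices of the algorithm, including its next query, are arbitrary functions of the multiset of current records. Thus norms, inner products and sorting are free. At the end, the algorithm gives a yes/no answer, or outputs a matrix with entries $a_{ij}\,\psi(\rho_i,\rho_j)$. Scaling by factors computed from the records is a special case of such an output.

We call the algorithm *local* if all its queries have the form $A'\operatorname{diag}(\varphi(\rho_u))$.

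**Example.** Sinkhorn's algorithm only needs the current row and column sums, so it is local. The LSW algorithm also splits the columns at the largest gap between their sums. This is a decision based on the multiset of records.

**Example.** Let $B$ be the current scaled version of $A'$. Fürer's correction is

$$\mathbf s=\big(B+\operatorname{diag}(B\mathbf 1)\big)^{+}(I-B)\mathbf 1 .$$

After a line search, $b_{uv}$ is multiplied by $e^{g(s_u)+g(s_v)}$, or by $e^{g(s_u+s_v)}$. For every $g$, an iteration takes two rounds: one for the linear system, and one for the row sums of all trial steps.

**Example.** A logarithmic barrier method for the matching program has variables on the edges. Suppose they start out equal. Eliminating them from the Newton equations leaves a system in a diagonal matrix plus a reweighted $A'$. The new value on an edge depends on its old value and on the solution at its two ends. By induction, every edge variable is a function of the two records, and an iteration takes $O(1)$ rounds.

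Some methods are outside the model. With independent random edge weights, one linear system decides matching, by Lovász's test [17]. Some restriction on symmetry breaking is therefore unavoidable. The leverage scores of Lee and Sidford [13] are also excluded, since they need individual entries of an inverse. So are black boxes for nonlinear subproblems, such as the box-constrained ones of [7].

Arguments from indistinguishable vertices go back to Angluin's work on anonymous networks [3]. Admitting a whole matrix algebra in one round resembles the walk refinement of Lichter, Ponomarenko and Schweitzer [14], which colours pairs of vertices. We need only the following fact about invariant subspaces.

LEMMA 2.1. *Suppose that at the start of a round, the records are the same on two inputs $A$ and $\bar A$, and are constant on the classes of a partition of the indices. Let $Z$ be the space of vectors that are constant on these classes. Let $W\supseteq Z$ be a subspace with*

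$$\operatorname{diag}(\mathbf z)\,\mathbf w\in W\quad\text{and}\quad A'\mathbf w=\bar A'\mathbf w\in W\qquad(\mathbf z\in Z,\ \mathbf w\in W).$$

*Then all queries of the round have the same answers on both inputs, and the answers lie in $W$.*

*Proof.* Call a pair $(M,\bar M)$ *good* if $M\mathbf w=\bar M\mathbf w\in W$ and $M^T\mathbf w=\bar M^T\mathbf w\in W$ for all $\mathbf w\in W$. Good pairs are closed under linear combinations, products and transposes.

Basic matrices of the first and third kind give good pairs, since $\mathbf 1\in W$. One of the second kind is a linear combination of matrices $\operatorname{diag}(\mathbf z)A'\operatorname{diag}(\mathbf z')$ with $\mathbf z,\mathbf z'\in Z$, so it also gives a good pair.

Finally, $M^+=p(M^TM)M^T$ for every polynomial $p$ with $p(\lambda)=1/\lambda$ at the nonzero eigenvalues of $M^TM$. One polynomial serves for both $M$ and $\bar M$. Hence every query gives a good pair, which we apply to $\mathbf 1$. As the answers agree, the algorithm chooses the same next query on both inputs. □

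## 3 The Hard Matrices

We hide a path inside a complete graph. The columns are grouped into blocks, and every two blocks are joined by a set of rows called a *link*. Links along the path have many rows, so they can move much weight from one block to the next. All other links have few rows. We choose the two kinds of links to have exactly the same effect in $A^TA$ on vectors that are constant on blocks. Then linear algebra cannot follow the path.

Let $T\ge1$ and $D=2T+2$. Let $r$ be a positive integer such that

$$R:=2^r\ge 2rD^2,\tag{3.1}$$

and put $K=4R$. There are $D$ blocks of $K$ columns each. Within a block, the columns are numbered modulo $K$.

Let $N$ divide $K$. A *layer of size $N$ from block $k$ to block $l$* consists of $N$ rows. Its row $i$ has ones in the columns $j\not\equiv i \pmod N$ of block $k$ and in the columns $j\equiv i\pmod N$ of block $l$. So each of its rows has $K$ ones. The layer covers every column of block $k$ exactly $N-1$ times, and every column of block $l$ once.

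**Example.** With blocks of four columns, the layers of sizes 2 and 4 are

$$\left(\begin{array}{cccc|cccc}0&1&0&1&1&0&1&0\\1&0&1&0&0&1&0&1\end{array}\right),\qquad
\left(\begin{array}{cccc|cccc}0&1&1&1&1&0&0&0\\1&0&1&1&0&1&0&0\\1&1&0&1&0&0&1&0\\1&1&1&0&0&0&0&1\end{array}\right).$$

A *narrow link* consists of $2r$ layers of size 2. A *wide link* consists of $r+1$ layers, of sizes $2,4,\ldots,2^{r}$ and once more $2^r$. The reciprocals of the latter sizes add up to 1. Hence for both kinds of links,

$$\sum_{\text{layers}}\Big(1-\frac1N\Big)=r.\tag{3.2}$$

A *filler* of block $k$ is a row whose ones are exactly the $K$ columns of that block.

> **The matrices $A$ and $\bar A$:**
>
> 1. For $k=1,\ldots,D-1$, put a wide link from block $k$ to block $k+1$.
> 2. Join every other pair of blocks by a narrow link.
> 3. For $\bar A$ only, replace the wide link from block $T+1$ to block $T+2$ by a narrow link.
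> 4. Add fillers until every column of block $k$ has sum $c_k$, where $c_1=K+R/2$, $c_D=K-R/2$, and $c_k=K$ otherwise.

Figure 1: The construction

Step 4 is possible. A column receives fewer than $3R$ ones from the wide link leaving its block, and at most $2r$ from any other link. By (3.1), the total is at most $3R+2rD\le K-R/2$.

Both matrices contain $DK^2$ ones, with $K$ in every row. So they are square, of order $DK$. They differ only in rows whose ones all lie in the two middle blocks $T+1$ and $T+2$, and we number the other rows alike. The difference $A-\bar A$ has all row sums and column sums equal to 0.

LEMMA 3.1. *The matrix $A$ is strictly scalable. In $\bar A$, there are sets $P$ of rows and $Q$ of columns such that all ones of the rows in $P$ lie in $Q$, and $|P|\ge|Q|+R/4$.*

*Proof.* The matrix $A/K$ has row sums 1, and block $k$ has total weight $c_k$, spread evenly over its columns. In each wide link, say from $k$ to $k+1$, select one layer of size $R$. Each of its rows has weight $1/R$ in block $k+1$. Change this weight to $1/2+1/R$, and the weight in block $k$ to $1/2-1/R>0$. Spread each of the two weights evenly over the ones of the row in that block.

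This moves weight $R/2$ from block $k$ to block $k+1$, evenly over the columns. Afterwards every block has weight $K$. The result is doubly stochastic and has the same nonzero positions as $A$.

For $\bar A$, let $Q$ consist of the first $D/2$ blocks, and let $P$ be the set of rows with all their ones in $Q$. The columns in $Q$ contain $K(|Q|+R/2)$ ones. Exactly $(D/2)^2$ links leave $Q$, and all of them are narrow. Together they have $rD^2$ rows, each with $K/2$ ones in $Q$. Therefore, by (3.1),

$$|P|=|Q|+\frac R2-\frac{rD^2}{2}\ \ge\ |Q|+\frac R4 .\qquad\Box$$

LEMMA 3.2. *If a vector $\mathbf u$ has the value $u_k$ throughout block $k$, for every $k$, then on block $k$ the vector $A^TA\mathbf u$ has the value*

$$K\Big(c_ku_k+r\sum_{l=1}^D(u_l-u_k)\Big).$$

*Proof.* Fix a column $j$ in block $k$ and a block $l\ne k$. The coefficient of $u_l$ in $(A^TA\mathbf u)_j$ counts the ones in block $l$ of all rows that cover $j$.

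A layer of size $N$ from $k$ to $l$ has $N-1$ such rows, with $K/N$ of these ones each. A layer from $l$ to $k$ has one such row, with $K-K/N$ of them. Either way, the layer contributes $K(1-1/N)$. By (3.2), the coefficient is $Kr$.

The coefficient of $u_k$ now follows from $(A^TA\mathbf 1)_j=Kc_k$. □

An oblivious algorithm can do more than multiply by $A^TA$, because it can treat separately the rows that it has already told apart. The next lemma shows that it still discovers at most one new block at each end of the path per round.

For $0\le t\le T$, call the first $t$ and the last $t$ blocks *outer at time $t$*, and the others *inner*. A row is *inner* if all its ones lie in inner blocks. Let $\Pi_t$ be the partition of the rows and columns into the following classes:

- each outer block;
- the union of all inner blocks;
- the set of all inner rows;
- for each outer block $k$, the union $H_k$ of the narrow links between $k$ and the inner blocks;
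- each remaining layer, and the set of fillers of each outer block.

The partition $\Pi_0$ only separates rows from columns, and $\Pi_t$ refines $\Pi_{t-1}$. The two middle blocks are always inner. So $\Pi_t$ is the same for $A$ and $\bar A$, and the nonzero entries of $A-\bar A$ lie in a single row class and a single column class.

We state the lemma for block diagonal sums $A\oplus C$. Every index of $C$ is added to $\Pi_t$ as a class of its own.

LEMMA 3.3. *Let $C$ be any square 0–1 matrix, possibly empty, whose indices may start with arbitrary records. After $t\le T$ rounds of an oblivious algorithm, the records on $A\oplus C$ and on $\bar A\oplus C$ are the same, and they are constant on the classes of $\Pi_t$.*

*Proof.* Let $Z_t$ be the space of vectors constant on the classes of $\Pi_t$. Let $U_t$ be the corresponding space of vectors indexed only by the columns of $A$. For $1\le t\le T$ and $\mathbf u\in U_t$ we have two facts.

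(i) $A\mathbf u$ is constant on the row classes of $\Pi_t$. Indeed, its value is $K((1-1/N)u_k+u_l/N)$ on a layer of size $N$ from $k$ to $l$, and $Ku_k$ on a filler of block $k$.

(ii) $A^TA\mathbf u\in U_t$. This follows from Lemma 3.2, as $c_k=K$ for all inner blocks.

The lemma is clear for $t=0$. For the step from $t-1$ to $t$, define

$$W_t=\{\mathbf w\in Z_t:\ \text{for some }\mathbf u\in U_t,\ \mathbf w\text{ equals }A\mathbf u\text{ on the rows that are inner at time }t-1\}.$$

Since $W_t\subseteq Z_t$, it suffices to check the hypotheses of Lemma 2.1 for $Z_{t-1}$ and $W_t$.

A vector $\mathbf z\in Z_{t-1}$ lies in $Z_t$ and is constant on the rows that are inner at time $t-1$. As $A\mathbf 1=K\mathbf 1$, we get $\mathbf z\in W_t$. The same two properties of $\mathbf z$ give $\operatorname{diag}(\mathbf z)W_t\subseteq W_t$.

It remains to treat multiplication by the input. We may ignore the coordinates of $C$, on which $W_t$ imposes no condition. Let $\mathbf w\in W_t$ have row part $\mathbf y$ and column part $\mathbf v$. Then $A'\mathbf w$ has row part $A\mathbf v$ and column part $A^T\mathbf y$. The row part is as required, by (i). We must show that $A^T\mathbf y\in U_t$.

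Write $\mathbf y=A\mathbf u+\mathbf y'$, where $\mathbf u\in U_t$ and $\mathbf y'$ vanishes on the rows that are inner at time $t-1$. By (i), $\mathbf y'$ is constant on the row classes of $\Pi_t$. By (ii), we only have to show that $A^T\mathbf y'\in U_t$.

Every layer, and every set of fillers, covers the columns of a block equally often. So $A^T\mathbf y'$ is constant on each block. Now let block $l$ be inner at time $t$. A row that meets $l$, and on which $\mathbf y'$ is nonzero, belongs to a link between $l$ and a block $k$ that was already outer at time $t-1$. Then $|k-l|\ge2$. Hence the link is narrow and lies in the class $H_k$ of $\Pi_t$. If $\mathbf y'$ has the value $y'_k$ on $H_k$, then the value of $A^T\mathbf y'$ on block $l$ is

$$2r\sum_{k\text{ outer at time }t-1}y'_k .$$

This does not depend on $l$. Thus $A^T\mathbf y'\in U_t$, and $A'\mathbf w\in W_t$.

Finally, $A-\bar A$ is supported on one row class and one column class, and its row and column sums vanish. Therefore $A'\mathbf w=\bar A'\mathbf w$ for every $\mathbf w\in Z_t$. □

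LEMMA 3.4. *In the setting of Lemma 3.3, suppose that the algorithm outputs a nonnegative matrix on $A\oplus C$ after at most $T$ rounds. Then the rows and columns of $A$ contribute at least $R/4$ to its deviation.*

*Proof.* Let $B$ and $\bar B$ be the parts of the two outputs that correspond to $A$ and $\bar A$. By Lemma 3.3, all ones in inner rows receive the same weight $\beta\ge0$, and $B-\bar B=\beta(A-\bar A)$. So $\bar B$ is nonnegative, and it has the same row and column sums as $B$.

Take $P$ and $Q$ from Lemma 3.1. In $\bar B$, the total weight of the rows in $P$ is at most the total weight of the columns in $Q$. Hence

$$\operatorname{dev}(B)=\operatorname{dev}(\bar B)\ge|P|-|Q|\ge R/4.\qquad\Box$$

THEOREM 3.1. *Let $T\ge1$, $D=2T+2$ and $n\ge128D^3\log D$. There are $n\times n$ 0–1 matrices $A_n$ and $\bar A_n$ with the following properties.*

*(a) $A_n$ is strictly scalable, while every matching of $\bar A_n$ misses more than $n/(32D)$ rows.*

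*(b) No oblivious algorithm distinguishes $A_n$ from $\bar A_n$ in $T$ rounds.*

*(c) Every nonnegative matrix that an oblivious algorithm outputs on $A_n$ after $T$ rounds has deviation more than $n/(32D)$.*

*In particular, an oblivious algorithm needs $\Omega((n/\log n)^{1/3})$ rounds to decide bipartite perfect matching.*

*Proof.* Choose $r$ maximal with $DK\le n$. Then $R>n/(8D)\ge16D^2\log D$. As $D\ge4$, we have $\log(16D^2\log D)\le5\log D$. The function $x/\log x$ increases for $x\ge e$, so $R/r\ge16D^2/5$, and (3.1) holds.

Let $C$ be the identity matrix of order $n-DK$. Put $A_n=A\oplus C$ and $\bar A_n=\bar A\oplus C$. Since $R/4>n/(32D)$, the three claims follow from Lemmas 3.1, 3.3 and 3.4. □

REMARK 3.1. *The matrices do not depend on the algorithm. So (c) remains true when step lengths and response functions are chosen with full knowledge of $A_n$, and differently in every round. Once these choices are fixed, they define an oblivious algorithm.*

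REMARK 3.2. *Fürer's theorem on quadratic convergence applies to $A_n$. Yet for every $g$ and every step length rule, some row or column sum is off by more than $1/(64D)$ throughout the first $\lfloor T/2\rfloor$ iterations. During this time the linear approximation of [9], whose row and column sums are 1, has a negative entry and so certifies no matching. Thus no member of the family reaches the accuracy $1/n$, used for matching, in polylogarithmically many iterations. We make no claim about the Main Conjecture of [9] as literally stated, since it allows time polynomial in $1/\epsilon$.*

An algorithm might break some symmetry, for example by choosing a pivot. To capture this, we allow it to *name* an index, that is, to append a unique mark to its record. The indices may be chosen at any time and by any rule.

THEOREM 3.2. *Let $T$, $D$ and $n$ be as in Theorem 3.1, and let $q\ge1$. Run an algorithm that is oblivious, except for naming at most $q$ indices, on the block diagonal sum of $2q$ copies of $A_n$. This matrix has order $n'=2qn$. Any nonnegative output after $T$ rounds has deviation more than $n'/(64D)$.*

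*Proof.* Fix the run. It is reproduced by an algorithm that receives the same marks at the start and repeats the same queries and output. At least $q$ copies of $A$ contain no named index. Apply Lemma 3.4 to each of them, with the rest of the matrix as $C$. Each contributes more than $n/(32D)$ to the deviation. □

Hence an otherwise oblivious algorithm that always reaches deviation 1 in polylogarithmically many rounds must, on some inputs, name an inverse polylogarithmic fraction of all indices.

## 4 A Local Algorithm

Theorem 3.1(c) is tight up to a logarithmic factor, and no linear system is needed to show this. The standard analysis of Sinkhorn's algorithm gives deviation $O(n\sqrt{\log n/T})$ on 0–1 matrices with positive permanent [5]. For approximate matchings, as opposed to scalings, a rate close to $1/T$ is known [4].

We use colour refinement. The classes of *level* 0 are the rows and the columns. Two indices are in the same class of level $t+1$ if they share a class of level $t$ and have equally many neighbours in every class of level $t$. One local round computes one level.

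Restricting an optimization problem to the final, stable classes is a known technique [10], but we must stop much earlier. The proof combines the usual potential for Sinkhorn's algorithm with Hopcroft's halving argument [12].

THEOREM 4.1. *For $n\ge2$ and $T\ge1$, a local oblivious algorithm with $T$ rounds scales every $n\times n$ 0–1 matrix of positive permanent to deviation at most $10\,n\log n/T$.*

*Proof.* A vector $\mathbf z$ on the indices defines the scaled matrix $(a_{ij}e^{z_i+z_j})$. Let $m_u>0$ be its row or column sum at index $u$. Say that $\mathbf z$ has level $t$ if it is constant on the classes of level $t$. In that case $m_u$ is constant on the classes of level $t+1$.

After $T$ rounds, the multiset of records determines the deviation for every vector of level less than $T$. So it suffices to show that a good vector of this kind exists.

Let

$$F(\mathbf z)=\sum_{i,j}a_{ij}e^{z_i+z_j}-\sum_u z_u ,$$

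and let $F_t$ be the infimum of $F$ over the vectors of level $t$. Summing $e^x-x\ge1$ over a perfect matching gives $F\ge n$. The constant vector $-\frac12\ln n$ gives $F_0\le n+n\ln n$. Hence

$$\sum_{t<T}(F_t-F_{t+1})\le n\ln n.\tag{4.1}$$

In each class of level $t$, select a largest subclass of level $t+1$. Call the indices outside these subclasses *exceptional*, and let $E_t$ be their number. The class of an exceptional index shrinks by a factor of at least 2, so

$$\sum_{t<T}E_t\le2n\log n.\tag{4.2}$$

Fix $t$ and $\eta>0$, and take $\mathbf z$ of level $t$ with $F(\mathbf z)\le F_t+\eta$. Put $h(m)=m-1-\ln m\ge0$. Dividing every row by its sum produces a vector of level $t+1$, and decreases $F$ by the sum of $h(m_u)$ over the rows. The same holds for the columns. Therefore

$$\sum_u h(m_u)\le2(F_t-F_{t+1}+\eta).\tag{4.3}$$

Let $m_X$ be the mean of $m_u$ over a class $X$ of level $t$. Dividing all rows (or columns) of $X$ by $m_X$ keeps the level, and decreases $F$ by $|X|h(m_X)$. This decrease is at most $\eta$, so $m_X\to1$ as $\eta\to0$.

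On the selected subclass $X_0$ of $X$, the sums $m_u$ are all equal. Thus

$$\sum_{u\in X_0}|m_u-1|=\Big|\sum_{u\in X_0}(m_u-1)\Big|\le\sum_{u\in X\setminus X_0}|m_u-1|+|X|\,|m_X-1| .$$

Moreover, $|m-1|\le1+2h(m)$ for all $m>0$. This is clear for $m\le2$, and otherwise amounts to $2\ln m\le m$. Together with (4.3), we find that the deviation is at most

$$2\sum_{u\text{ exceptional}}|m_u-1|+o(1)\ \le\ 2E_t+8(F_t-F_{t+1})+o(1)\qquad(\eta\to0).$$

By (4.1) and (4.2), some $t<T$ satisfies

$$2E_t+8(F_t-F_{t+1})\le\frac{4n\log n+8n\ln n}{T}<\frac{10\,n\log n}{T}.$$

A sufficiently small $\eta$ finishes the proof. □

REMARK 4.1. *This theorem counts rounds only. Choosing $\mathbf z$ means solving scaling problems on the classes, so it is not a bound on parallel time.*

THEOREM 4.2. *Let $(\log n/n)^{1/3}\le\epsilon\le1/128$. To scale every $n\times n$ 0–1 matrix of positive permanent to deviation $\epsilon n$, an oblivious algorithm needs at least $\lfloor1/(64\epsilon)\rfloor$ rounds. A local oblivious algorithm does it in $\lceil10\log n/\epsilon\rceil$ rounds.*

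*Proof.* Let $T=\lfloor1/(64\epsilon)\rfloor-1\ge1$. Then $D\le1/(32\epsilon)\le n$, and $128D^3\log D\le\epsilon^{-3}\log n\le n$. By Theorem 3.1(c), $T$ rounds leave a deviation of more than $\epsilon n$. The upper bound is Theorem 4.1. □

## 5 Conclusion

The path that slows down Sinkhorn's algorithm and the LSW algorithm can be hidden from linear algebra, at the price of a roughly cubic increase in size. For oblivious algorithms, and down to an average error of $(\log n/n)^{1/3}$, linear systems therefore save at most a logarithmic factor in the worst-case number of rounds. An iteration that decides matching in polylogarithmically many rounds has to leave this model, for example by using the numbering of the vertices, random weights, or entries of inverses.

Two questions remain open. We do not know whether $1/3$ is the right exponent for deciding perfect matching in this model. We also do not know what happens when an algorithm ignores the numbering but keeps a record for every *pair* of indices. The entries of $AA^T$ already reveal our wide links, so a lower bound for such algorithms would need a different construction.
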